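\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{The Accuracy Limit of Training-Free Acceleration\\ for Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order solvers reach total-variation error $\eps$ with about $\eps^{-1/K}$ score evaluations for any fixed $K$, and more recent samplers need only $\mathrm{polylog}(1/\eps)$. We ask where this progress must stop. Let the radius of the data be $R$ times the final noise level, and put $L=\log(1/\eps)$. We prove that every sampler with a hard budget needs the order of
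$$\min\{R,\sqrt L\}^{1/2}\,L^{1/4}$$
score evaluations, up to a factor $\sqrt{\log L}$. This equals $\sqrt{\log(1/\eps)}$ once $R\ge\sqrt L$. The bound holds in every dimension, with exact scores, for randomized samplers that choose locations and noise levels adaptively. It holds even if the sampler only has to reproduce each probability to within a constant factor and an additive $\eps$. For this task the bound is sharp: in fixed dimension, and for $R$ polynomial in $L$, we give a sampler that attains it up to powers of $\log L$. For total variation the same sampler needs about $L^{2/3}$ evaluations, so the optimal cost is a fractional power of $\log(1/\eps)$. The main tool is a Tur\'an-type inequality for signed sums of Gaussians with unequal variances.
\end{abstract}

\tableofcontents

\section{Introduction}

Diffusion models turn noise into data by repeatedly evaluating a pretrained score function \citep{ho2020,song2021}. Each evaluation costs a pass through a large network, so much of the theory aims to reduce their number. The dependence of this number on the target accuracy has improved from polynomial to subpolynomial and then to polylogarithmic. To judge how much room remains, one needs a lower bound that covers all samplers.

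\subsection{Diffusion models and evaluation budgets}

Let $\mu$ be the data distribution on $\R^d$. We write the forward process in variance-exploding form and take the final noise level as the unit of length:
\begin{equation}\label{eq:forward}
p_t=\mu*\mathcal N(0,tI_d),\qquad s_t=\nabla\log p_t,\qquad p:=p_1 .
\end{equation}
A sampler evaluates $s_t(x)$ at pairs $(t,x)$ of its choice and returns a point with law $\widehat p$. It has \emph{budget} $n$ if it never makes more than $n$ evaluations. This is the usual cost measure for ODE and SDE solvers, whose number of steps is fixed in advance.

We call a sampler \emph{$(\gamma,\eps)$-accurate} if
\begin{equation}\label{eq:accurate}
|\widehat p(E)-p(E)|\le\gamma\,p(E)+\eps\qquad\text{for every Borel set }E.
\end{equation}
The case $\gamma=0$ is $\mathsf{TV}(\widehat p,p)\le\eps$. For $\gamma>0$, the requirement is that events much more likely than $\eps$ be generated at nearly the correct rate. Convergence proofs that control a density ratio on a typical set, such as those of \citet{li2024sharp,li2025}, pass through bounds of this kind.

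\subsection{Limits of training-free acceleration}

\citet{li2025} combined Lagrange interpolation with successive refinement to solve the probability flow ODE. With $K$ nodes per step and exact scores, their sampler HEROISM reaches total-variation (TV) error $\eps$ in $\widetilde O(d^2+d^{1+2/K}\eps^{-1/K})$ evaluations. The only condition on the data is that its radius be polynomial in the number $T$ of steps. They asked whether letting $K$ grow with $T$ would accelerate sampling further, and what stochastic samplers could achieve.

Several upper bounds have appeared since. \citet{wei2026} allow $K\asymp\log T$ by using Chebyshev nodes. \citet{gatmiry2026} obtain $\mathrm{polylog}(1/\eps)$ evaluations by collocation, and \citet{ccdr2026a} do so by a form of rejection sampling that uses only scores. \citet{chen2026} combine polylogarithmic dependence on $1/\eps$ with the optimal dimension dependence $\sqrt d$. All of these guarantees are at least linear in $\log(1/\eps)$.

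The lower bounds in this literature address other questions. Some apply to particular solvers \citep{jiao2025}. Those that apply to all samplers concern the dimension and use inexact scores \citep{xun2026,chen2026}. We know of no published lower bound for arbitrary samplers with exact scores that grows as $\eps\to0$.

\subsection{Main contributions}

Suppose $\mu$ is supported in a ball of radius $R\ge1$, and set
\begin{equation}\label{eq:S}
L=\log(1/\eps),\qquad \rho=\min\{R,\sqrt L\},\qquad S=\rho\sqrt L .
\end{equation}
Our main result, Theorem~\ref{thm:lower}, is that every $(1/2,\eps)$-accurate sampler needs budget $\Omega(\sqrt{S/\log L})$. In the polynomial-radius setting of \citet{li2025}, it follows that $n$ evaluations cannot give TV error below $\exp(-O(n^2\log n))$, whatever the order, nodes, schedule or randomization.

Theorem~\ref{thm:upper} gives a sampler that matches this bound for all $\gamma$ between $e^{-\sqrt S}$ and $1/2$, in fixed dimension and for every radius up to a power of $L$. For $\gamma=0$ the two bounds do not meet, although both are fractional powers of $L$. Table~\ref{tab} lists the two extreme regimes of $R$.

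\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & $R$ constant & $\sqrt L\le R\le L^{O(1)}$\\
\midrule
relative accuracy ($e^{-\sqrt S}\le\gamma\le1/2$) & $L^{1/4}$ (sharp) & $L^{1/2}$ (sharp)\\
total variation ($\gamma=0$) & between $L^{1/4}$ and $L^{1/2}$ & between $L^{1/2}$ and $L^{2/3}$\\
\bottomrule
\end{tabular}
\caption{The optimal budget in fixed dimension, up to powers of $\log L$, where $L=\log(1/\eps)$.}\label{tab}
\end{table}

\subsection{Other related work}

\citet{chewi2022} proved a query lower bound for one-dimensional log-concave sampling in terms of the condition number. \citet{ccdr2026b} proved lower bounds in the accuracy that are caused by noise in a gradient oracle. \citet{kou2026} studied lower bounds for parallel diffusion sampling.

Our key inequality, Lemma~\ref{lem:turan}, is an analogue of Tur\'an's bounds for exponential sums \citep{turan1984}, which correspond to Gaussians of equal variance. \citet{kalai2010} used the heat flow to count the zeros of a sum of Gaussians with unequal variances, and our proof builds on that idea. Such sign counts have also been used to bound Gaussian sums away from their centers \citep{gaussline2026}. The feature we need is a constant that does not depend on the number of Gaussians, under a local sparsity condition on the centers.

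Our sampler uses several known devices. Log-densities have been written as integrals of denoising errors by, among others, \citet{kong2023}. The product estimator for an exponential is classical \citep{wagner1987}, and \citet{ccdr2026a} brought it to diffusion sampling. Lemma~\ref{lem:proposal} is a one-sided version of the density-ratio analysis of DDIM \citep{ddim2021} by \citet{li2024sharp}. The last step of the sampler is a multi-round form of the acceptance-complement method \citep{kronmal1981}.

\section{Preliminaries}

\paragraph{The forward process.}
\citet{li2025} use $\overline X_\tau=\sqrt{1-\tau}X_0+\sqrt\tau Z$, stop at $\tau=\beta_1=T^{-c_0}$, and assume $\|X_0\|\le T^{c_R}$. Put $\sigma^2=\beta_1/(1-\beta_1)$ and let $\mu$ be the law of $X_0/\sigma$. Then $\overline X_\tau/(\sigma\sqrt{1-\tau})$ has density $p_t$ with $t=\tau/(\sigma^2(1-\tau))$. Their score oracle and target are therefore equivalent to \eqref{eq:forward}, with $R\asymp T^{c_R+c_0/2}$.

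\paragraph{Posterior moments and depth.}
Let $\E_{t,x}$ denote expectation over $y$ under the posterior proportional to $e^{-\|x-y\|^2/(2t)}\mu(\mathrm dy)$. Differentiating $\log p_t$ gives Tweedie's formulas
\begin{equation}\label{eq:tweedie}
s_t(x)=\frac{\E_{t,x}[y]-x}{t},\qquad \nabla s_t(x)=-\frac{I_d}{t}+\frac{\mathrm{Cov}_{t,x}(y)}{t^2}.
\end{equation}
Define the \emph{depth} of $x$ by
\[
F_t(x)=-\log\int e^{-\|x-y\|^2/(2t)}\mu(\mathrm dy)\ge0,\qquad F:=F_1,
\]
so that $p_t=(2\pi t)^{-d/2}e^{-F_t}$. Differentiating in $\beta=1/t$ and using \eqref{eq:tweedie} gives
\begin{equation}\label{eq:M}
F(x)=\int_0^1M(\beta)\,\mathrm d\beta,\qquad
M(\beta):=\tfrac12\E_{t,x}\|x-y\|^2=\tfrac12\big(t^2\|s_t(x)\|^2+t^2\tr\nabla s_t(x)+td\big).
\end{equation}

\paragraph{Probes.}
A \emph{probe} at $(t,x)$ consists of the $d+1$ evaluations of $s_t$ at $x$ and $x+\zeta e_1,\dots,x+\zeta e_d$. The second partial derivatives of $s_t$ are third central posterior moments divided by $t^3$, so they are bounded by $8R^3/t^3$. By taking $\zeta$ small, one probe therefore yields $\nabla s_t(x)$ and $M(1/t)$ to any prescribed accuracy, uniformly over $\mu$.

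\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\one$ for the all-ones vector, and $\varphi(\cdot\,;a,\Sigma)$ for the density of $\mathcal N(a,\Sigma)$. A density and its measure share a symbol. The constants $c,C$ and those in $O(\cdot)$ are universal.

\section{Hard instance and algorithm}\label{sec:constructions}

\paragraph{A chain of rare modes.}
Given a budget $n\ge1$, set
\begin{equation}\label{eq:params}
N=2n,\qquad m=36N,\qquad v=\frac1{80\log L},\qquad \lambda=10^{-3}.
\end{equation}
For $0\le k\le m$, place an atom at $y_k=(k\rho/m)e_1$ with base weight $w_k=e^{-k^2/(2v)}$. For a positive vector $g\in\R^{m+1}$, let
\[
\mu_g\;\propto\;\sum_{k=0}^m w_kg_k\,\delta_{y_k}.
\]
To \emph{cut the chain at $j$} is to replace $g$ by $D_jg$, where the diagonal matrix $D_j$ multiplies the coordinates $k>j$ by $\lambda$ and fixes the others.

The intuition is as follows. The weights are so strongly log-concave that each posterior is concentrated on one or two adjacent atoms. A score evaluation thus reads about one link of the chain. The mass of the far end is a product over all links, and a cut lowers it a thousandfold. A sampler that reads few links cannot tell how often to output the far end.

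The difficulty is that an exact score depends on every weight. A sampler might combine evaluations so that the dominant terms cancel and distant links become visible. Lemma~\ref{lem:turan} limits how far such cancellations can reach.

\paragraph{Interpolating the density.}
For the upper bound we estimate $p(x)$ from \eqref{eq:M}. The integrand $M$ can have sharp transitions, which makes it expensive to interpolate. However, $M$ is monotone, and it is minus the logarithmic derivative of an entire function. We use monotonicity to split $[0,1]$ into few intervals, and on each we fit a polynomial to the entire function. A few random probes then remove most of the remaining bias.

\paragraph{Rejection with a fallback.}
With a constant acceptance rate, ordinary rejection sampling needs the order of $L$ trials to fail with probability at most $\eps$. To avoid this, we find a Gaussian density $\phi_\star$ and a weight $\nu$ with $\nu\phi_\star\le p/2$. We run $J$ trials aimed at $p-\nu\phi_\star$ and sample from $\phi_\star$ if all of them fail. Because \eqref{eq:M} gives the \emph{normalized} density, we can tune $\nu$ to equal the failure probability. Then $J$ need not depend on $\eps$.

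\paragraph{The sampler.}
The subroutines below are given by Lemmas~\ref{lem:anchor}--\ref{lem:density}. The parameters $J,\nu,D$ and the ball $\mathcal B$ are fixed in Section~\ref{sec:upper}.

\begin{algo}\label{alg}
Compute $\phi_\star$ by Lemma~\ref{lem:anchor}. Then run up to $J$ independent trials:
\begin{enumerate}
\item Draw a fair bit $i$ and a point $Y\sim q_i$. Here $q_0$ is uniform on $\mathcal B$, and $q_1$ is the DDIM law of Lemma~\ref{lem:proposal}. Let $\widehat q_i(Y)$ be the computed value of $q_i(Y)$, with $\widehat q_0=q_0$.
\item The trial fails if $Y\notin\mathcal B$ or if the procedure of Lemma~\ref{lem:density} aborts at $Y$. Otherwise that procedure returns estimates $\widetilde F(Y)$ and $\widetilde p(Y)$.
\item The trial fails unless $i=1\{\widetilde F(Y)\le D-1/2\}$.
\item With probability $\big(\widetilde p(Y)-\nu\phi_\star(Y)\big)/\big(3\widehat q_i(Y)\big)$, output $Y$ and stop. Otherwise the trial fails.
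\end{enumerate}
If all $J$ trials fail, output a sample from $\phi_\star$.
\end{algo}

\section{Main theory}

\subsection{Assumptions}

\begin{assumption}[Data]\label{as:data}
The distribution $\mu$ is supported in $\{y\in\R^d:\|y\|\le R\}$, where $R\ge1$ is known.
\end{assumption}

\begin{assumption}[Sampler]\label{as:sampler}
The sampler learns about $\mu$ only through exact values $s_t(x)$, for any $t>0$ and $x\in\R^d$. Each query, and the output, is a measurable function of a random seed and the earlier answers. Computation between queries is free.
\end{assumption}

For $\gamma\in[0,1/2]$, let $n^\star=n^\star(d,R,\gamma,\eps)$ be the least budget of a sampler that satisfies Assumption~\ref{as:sampler} and obeys \eqref{eq:accurate} for every $\mu$ in Assumption~\ref{as:data}.

\subsection{Lower and upper bounds}

Recall $L$ and $S$ from \eqref{eq:S}.

\begin{theorem}\label{thm:lower}
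There are universal constants $c,\eps_0>0$ such that, for all $d\ge1$, $R\ge1$, $\gamma\in[0,1/2]$ and $0<\eps\le\eps_0$,
\[
n^\star\;\ge\;c\sqrt{\frac{S}{\log L}} .
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $0<\eps\le e^{-3}$, $H=\log(dRL)$ and $\Gamma=\log(1/\max\{\gamma,\eps\})$. Algorithm~\ref{alg} is $(\gamma,\eps)$-accurate and queries only noise levels $t\ge1$. Its budget gives
\[
n^\star\;\le\;Cd^2H^{5/2}\big(\sqrt S+(S\Gamma)^{1/3}\big)+Cd^4H^5 .
\]
\end{theorem}

If $\Gamma\le\sqrt S$, then $(S\Gamma)^{1/3}\le\sqrt S$, and the two theorems match.

\begin{corollary}[Sharp budget for relative accuracy]\label{cor:sharp}
Fix $d$ and $a>0$. Uniformly over $1\le R\le L^a$ and $e^{-\sqrt S}\le\gamma\le1/2$, as $\eps\to0$, the budget $n^\star$ equals $\min\{R,\sqrt L\}^{1/2}L^{1/4}$ up to a factor polynomial in $\log L$.
\end{corollary}

Taking $\Gamma=L$ gives the second row of Table~\ref{tab}. Theorem~\ref{thm:lower} can also be read as an error floor.

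\begin{corollary}[Error floor]\label{cor:floor}
There is a universal $C$ such that the following holds for $n\ge2$ and $R\ge Cn\sqrt{\log n}$. Every sampler with budget $n$ has TV error greater than $\exp(-C^2n^2\log n)$ for some $\mu$ in Assumption~\ref{as:data}. Likewise, for every exact sampler with a random number of evaluations, there is such a $\mu$ on which it makes more than $n$ evaluations with probability greater than $\exp(-C^2n^2\log n)$.
\end{corollary}

\begin{proof}
Take $L=C^2n^2\log n$. Then $S=L$, and $c\sqrt{L/\log L}>n$ when $C$ is large. This gives the first claim. For the second, stop the exact sampler when it requests evaluation number $n+1$. The TV error this causes is at most the probability of stopping.
\end{proof}

Corollary~\ref{cor:floor} applies in the setting of \citet{li2025} whenever $n\sqrt{\log n}\le cT^{c_R+c_0/2}$. In that range, a guarantee of the form $\mathsf{TV}\le n^{-K}$ is impossible for $K>C^2n^2$. This includes variants of HEROISM with growing order, and stochastic samplers.

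\begin{remark}
The lower bound does not require multimodality of $p$. When $R=1$, the atoms of the hard instance lie on a unit segment, and \eqref{eq:tweedie} gives $\frac34I_d\preceq-\nabla^2\log p\preceq I_d$. Even these targets need $\Omega(L^{1/4}/\sqrt{\log L})$ evaluations.
\end{remark}

\begin{remark}
Theorem~\ref{thm:upper} is meant to locate the limit in $\eps$. It relies on exact scores, and its dependence on $d$ is worse than that of \citet{ccdr2026a} and \citet{chen2026}, whose samplers also tolerate score errors.
\end{remark}

\section{Main analysis}

\subsection{Additional notation}

A \emph{Gaussian with center $\theta$ and variance $v'$} is a nonzero multiple of $y\mapsto e^{-(y-\theta)^2/(2v')}$ on $\R$. If $\xi$ is such a function, its \emph{companion} is $\xi^+(y)=y\,\xi(y)$, to which we assign the same center and variance. We identify a function on $\R$ with the vector of its values at $0,1,\dots,m$ when taking norms and inner products.

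\subsection{Preliminary facts}

The first lemma is the heart of the lower bound. It says that a signed sum of narrow Gaussians cannot be concentrated to the right of its centers, provided the centers are sparse near their right end. The coefficients are arbitrary.

\begin{lemma}\label{lem:turan}
Let $0<v\le1/24$. Let $\xi$ be a real linear combination of $N$ Gaussians with variances less than $v$ and centers $\theta_i\le-2i$ for $1\le i\le N$. Then
\[
|\xi(0)|\le8e^{-1/(8v)}\max_{1\le k\le2N}|\xi(-k)| .
\]
The same holds if some of the $N$ functions are companions of other functions in the list.
\end{lemma}

The second lemma shows that different queries carry independent measurements.

\begin{lemma}\label{lem:indep}
Let $\xi_1,\dots,\xi_n$ be Gaussians with distinct (center, variance) pairs, and let $m>4n$. Then $\xi_1,\xi_1^+,\dots,\xi_n,\xi_n^+$ are linearly independent on $\{0,\dots,m\}$.
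\end{lemma}

The remaining three lemmas provide the subroutines of Algorithm~\ref{alg}. They hold under Assumption~\ref{as:data} and use only noise levels $t\ge1$.

\begin{lemma}[Fallback]\label{lem:anchor}
Let $A=1+e^4d\lceil2\log_2R\rceil$. A deterministic procedure with $O(dA)$ evaluations finds a Gaussian density $\phi_\star$ such that $p\ge e^{-A}\phi_\star$ everywhere.
\end{lemma}

\begin{lemma}[Proposal]\label{lem:proposal}
Let $D\ge d$. With $O(D^2\log^2(2RD))$ probes, one can draw $Y$ from a positive density $q_1$ that satisfies $p\le2q_1$ on $\{F\le D\}$. The same probes give $\widehat q_1(Y)$, where $\widehat q_1$ is a deterministic function with $\sup|\widehat q_1/q_1-1|$ as small as desired.
\end{lemma}

\begin{lemma}[Density estimate]\label{lem:density}
Let $r_0\ge R$, $W=2Rr_0$ and $Q\ge1$. Let $k\ge C_0+\log W$ and $r\ge0$ be integers, where $C_0$ is a large universal constant. There is a procedure that, given $x$ with $\|x\|\le r_0$, uses at most $r+C(k+\sqrt{kQ})\log W$ probes and has the following properties.
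\begin{enumerate}
\item[(a)] Whether it aborts is a deterministic function of $x$. It does not abort if $\min\{F(x),W\}\le Q$.
\item[(b)] If it does not abort, it returns a deterministic $\widetilde F(x)$ and a random $\widetilde p(x)$ with
\[
|\widetilde F(x)-F(x)|\le\frac12,\qquad\Big|\frac{\widetilde p(x)}{p(x)}-1\Big|\le\frac14,\qquad\Big|\frac{\E\widetilde p(x)}{p(x)}-1\Big|\le Ce^{-k(r+1)} .
\]
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:turan} is proved in Appendix~\ref{app:turan}, and the other four in Appendix~\ref{app:tech}.

\subsection{Main steps for proving Theorem~\ref{thm:lower}}

It suffices to treat $\gamma=1/2$. Let $c=10^{-4}$, and take $L$ larger than a universal constant. Since $S\ge\sqrt L$, we have $c\sqrt{S/\log L}\ge1$. Suppose for contradiction that a $(1/2,\eps)$-accurate sampler has budget $n$ with $1\le n\le c\sqrt{S/\log L}$. The parameters \eqref{eq:params} then satisfy
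\begin{equation}\label{eq:basic}
\frac{m^2}{v}\le\frac S{10},\qquad m+1\le\sqrt L,\qquad e^{-1/(8v)}=L^{-10},\qquad\sum_kw_k\le\frac43 .
\end{equation}
We consider the $16N$ cuts $j\in\mathcal J:=\{2N,\dots,18N-1\}$, all of which are less than $m/2$.

\paragraph{Step 1: an event that detects every cut.}
Let $E=\{x:x_1>\rho+\sqrt L/2\}$, and let $\overline\Phi$ be the standard normal tail function. The mass that $\mathcal N(y_k,I_d)$ gives to $E$ is $\pi_k=\overline\Phi\big(\sqrt L/2+\rho(m-k)/m\big)$. Put $\omega=\sum_kw_k\pi_k$. By \eqref{eq:basic} and $S\le L$,
\begin{equation}\label{eq:omega}
\omega\ge w_m\pi_m\ge e^{-S/20}\,\overline\Phi(\sqrt L/2)\ge e^{-L/2}=\sqrt\eps .
\end{equation}
For $a,b\ge0$ we have $\overline\Phi(a+b)\le e^{-ab}\overline\Phi(a)$. Hence $\pi_k\le e^{-S/4}\pi_m$ for $k\le m/2$, and
\[
\sum_{k\le m/2}w_k\pi_k\le\tfrac43e^{-S/4}e^{S/20}\omega\le\lambda\omega .
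\]
Let $\|g-\one\|\le1/2$. The normalizing constants of $\mu_g$ and $\mu_{D_jg}$ lie in $[1/2,2]$. So $p(E)\ge\omega/4$ for the data $\mu_g$, while $p(E)\le6\lambda\omega$ for the data $\mu_{D_jg}$ with $j\in\mathcal J$. By \eqref{eq:accurate},
\begin{equation}\label{eq:gap}
\widehat p(E)\ge\omega/8-\eps\quad\text{on }\mu_g,\qquad\widehat p(E)\le9\lambda\omega+\eps\quad\text{on }\mu_{D_jg}.
\end{equation}

\paragraph{Step 2: from scores to linear measurements.}
A query $(t,x)$ defines the function
\[
\xi(k)=\exp\Big(-\frac{k^2}{2v}-\frac{(x_1-k\rho/m)^2}{2t}\Big).
\]
It is a Gaussian in $k$ with variance less than $v$, and its center and variance determine $(t,x_1)$. By \eqref{eq:tweedie}, the score of $\mu_g$ is
\begin{equation}\label{eq:ratio}
s_t(x)=\frac1t\Big(\frac\rho m\,\frac{\langle\xi^+,g\rangle}{\langle\xi,g\rangle}\,e_1-x\Big).
\end{equation}
We may assume that, on every sequence of answers, the sampler makes exactly $n$ queries with distinct pairs $(t,x_1)$. Indeed, a repeated pair can be answered from memory, and dummy queries can be added.

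Fix the seed. Given $a\in\R^N$, run the sampler and answer its $l$th query by \eqref{eq:ratio} with the ratio replaced by $a_{2l}/a_{2l-1}$, or by $0$ if $a_{2l-1}=0$. This defines an output $Y(a)$. It also defines a matrix $V(a)\in\R^{N\times(m+1)}$, whose rows $2l-1$ and $2l$ are the vectors $\xi$ and $\xi^+$ of the $l$th query. Row $V_i(a)$ depends only on $a_1,\dots,a_{i-1}$. By Lemma~\ref{lem:indep}, $V(a)$ has rank $N$.

For $j\in\mathcal J$, define another matrix $V^j(a)$ of rank $N$ by
\[
V^j_i(a)=\begin{cases}D_jV_i(a)&\text{if the center of }V_i(a)\text{ is at most }j,\\ \lambda^{-1}D_jV_i(a)&\text{otherwise.}\end{cases}
\]
Put $V^0=V$, and draw $G\sim\mathcal N(\one,L^{-2}I_{m+1})$. In \emph{experiment $j$}, for $j\in\{0\}\cup\mathcal J$, generate $a$ sequentially by $a_i=\langle V_i^j(a),G\rangle$. The two rows of a query have the same center, so the factor $\lambda^{-1}$ cancels in their ratio. Thus, whenever $G$ is positive, the sampler sees the exact scores of $\mu_G$ in experiment $0$ and those of $\mu_{D_jG}$ in experiment $j\in\mathcal J$.

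By induction on $i$, the law of $G$ given $a_1,\dots,a_i$ is the Gaussian conditional law one would get if the first $i$ rows had been fixed in advance. Multiplying the conditional densities, we find that in experiment $j$ the vector $a$ has density
\begin{equation}\label{eq:fj}
f_j(a)=\varphi\big(a\,;\,V^j(a)\one,\;L^{-2}V^j(a)V^j(a)^\top\big).
\end{equation}

\paragraph{Step 3: most cuts are isolated.}
Fix $a$, and count the centers of the $N$ rows of $V(a)$ with multiplicity. Call $j\in\mathcal J$ \emph{isolated} if, for every integer $i\ge1$, fewer than $i$ centers lie in $(j-2i,j+2i)$.

Each cut that is not isolated lies in an interval that, for some $i$, contains at least $i$ centers and fewer than $4i$ integers. Any finite family of intervals has a subfamily with the same union that covers no point more than twice. The values of $i$ in this subfamily sum to at most $2N$. So at most $8N$ cuts fail to be isolated, and at least half of $\mathcal J$ is isolated.

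\paragraph{Step 4: an isolated cut barely changes the likelihood.}
Call $a$ \emph{typical} if $a=V(a)g$ for some $g$ with $\|g-\one\|\le1/2$. We claim that
\begin{equation}\label{eq:lr}
f_j(a)\ge\tfrac12f_0(a)\qquad\text{if $a$ is typical and $j$ is isolated for $a$.}
\end{equation}
Let $U_-$ and $U_+$ be the spans of the rows of $V(a)$ with centers at most $j$ and greater than $j$, respectively. By isolation, the $i$th largest center among the former is at most $j-2i$. For $j<k\le m$ we may therefore apply Lemma~\ref{lem:turan} with the origin moved to $k$. The points $k-1,\dots,k-2N$ belong to $\{0,\dots,m\}$, so
\[
|\xi_-(k)|\le8L^{-10}\|\xi_-\|\qquad(\xi_-\in U_-,\ j<k\le m).
\]
The mirror image of this argument, with $j+2N\le m$, gives $|\xi_+(k)|\le8L^{-10}\|\xi_+\|$ for $\xi_+\in U_+$ and $0\le k\le j$. Let $\Pi$ be the projection onto the coordinates $k>j$. By \eqref{eq:basic},
\begin{equation}\label{eq:leak}
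\|\Pi\xi_-\|\le L^{-9}\|\xi_-\|,\qquad\|(I-\Pi)\xi_+\|\le L^{-9}\|\xi_+\| .
\end{equation}
In particular $|\langle\xi_-,\xi_+\rangle|\le2L^{-9}\|\xi_-\|\|\xi_+\|$, which gives $\|\xi_-\|+\|\xi_+\|\le2\|\xi_-+\xi_+\|$.

Define a linear map on $U_-\oplus U_+$ by $\mathcal T(\xi_-+\xi_+)=D_j\xi_-+\lambda^{-1}D_j\xi_+$. It sends the rows of $V(a)$ to those of $V^j(a)$. For $\xi=\xi_-+\xi_+$, \eqref{eq:leak} yields
\[
\|\mathcal T\xi-\xi\|\le\|\Pi\xi_-\|+\lambda^{-1}\|(I-\Pi)\xi_+\|\le2\lambda^{-1}L^{-9}\|\xi\|\le\eta\|\xi\|,\qquad\eta:=L^{-8}.
\]
Write $V(a)=BO$, where $B$ is invertible and $O$ has orthonormal rows. Then $V^j(a)=BO'$, where $O'$ is obtained by applying $\mathcal T$ to the rows of $O$. We have $\|O'-O\|\le\eta$, so the singular values of $O'$ lie in $[1-\eta,1+\eta]$.

Put $z=B^{-1}a$ and $b=\|z-O\one\|$. Typicality gives $b\le1/2$, and $\|z-O'\one\|\le b+\eta\sqrt{m+1}$. The factor $|\det B|$ cancels in the ratio of the densities \eqref{eq:fj}. Therefore
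\begin{align*}
\log\frac{f_j(a)}{f_0(a)}&=\log\frac{\varphi(z;O'\one,L^{-2}O'O'^\top)}{\varphi(z;O\one,L^{-2}I_N)}\\
&\ge-N\eta-\frac{L^2}2\Big(\frac{(b+\eta\sqrt{m+1})^2}{(1-\eta)^2}-b^2\Big)\ge-CL^{-5}.
\end{align*}
This proves \eqref{eq:lr}. The bound is pointwise in $a$, so it remains useful on events as rare as $E$.

\paragraph{Step 5: averaging over cuts.}
By Steps 3 and 4, $|\mathcal J|^{-1}\sum_{j\in\mathcal J}f_j(a)\ge f_0(a)/4$ for every typical $a$. Integrate over the typical $a$ with $Y(a)\in E$, and then over the seed. With $\Prob_j$ denoting probability in experiment $j$, we get
\begin{equation}\label{eq:average}
\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\Prob_j(Y\in E)\ge\frac14\,\Prob_0\big(Y\in E,\ \|G-\one\|\le\tfrac12\big).
\end{equation}
Gaussian concentration gives $\Prob(\|G-\one\|>1/2)\le\exp(-(L/2-\sqrt{m+1})^2/2)\le\eps$. By \eqref{eq:omega} and \eqref{eq:gap}, the right side of \eqref{eq:average} is at least $(1-\eps)(\omega/8-\eps)/4\ge\omega/36$. The left side is at most $9\lambda\omega+2\eps\le\omega/100$. This contradiction proves Theorem~\ref{thm:lower}.\qed

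\subsection{Main steps for proving Theorem~\ref{thm:upper}}\label{sec:upper}

\paragraph{Step 1: choosing the parameters.}
Take $A$ from Lemma~\ref{lem:anchor}, and let $J=\lceil12(A+1)\rceil=O(dH)$. Since $(11/12)^J\le e^{-A}/2$, the intermediate value theorem gives $\nu\in(0,e^{-A}/2]$ with
\begin{equation}\label{eq:nu}
\nu=\Big(1-\frac{1-\nu}6\Big)^J .
\end{equation}
Thus $\nu\phi_\star\le p/2$. For a large constant $C_1$, set
\[
\eps'=\frac\eps{C_1J},\qquad\gamma'=\frac{\max\{\gamma,\eps\}}{C_1J},\qquad L'=\log\frac1{\eps'},\qquad r_0=R+\sqrt d+\sqrt{2L'},\qquad D=1+d\log r_0 .
\]
Let $\mathcal B$ be the ball of radius $r_0$ about the origin. Use Lemma~\ref{lem:proposal} with this $D$ and with $|\widehat q_1/q_1-1|\le\gamma'$. Use Lemma~\ref{lem:density} with $W=2Rr_0$ and
\[
Q=\min\{D+L',W\},\qquad k=\big\lceil C_0+\log W+H+(\Gamma^2/S)^{1/3}\big\rceil,\qquad r=\big\lceil k^{-1}\log(1/\gamma')\big\rceil .
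\]

\paragraph{Step 2: the law of one trial.}
Since $(2\pi)^{-d/2}\mathrm{vol}(\mathcal B)\le r_0^d$, we have
\begin{equation}\label{eq:unif}
p\le e^{D-1-F}q_0\qquad\text{on }\mathcal B .
\end{equation}
Let $\mathcal G\subseteq\mathcal B$ be the set on which the procedure of Lemma~\ref{lem:density} does not abort. It contains $\mathcal B\cap\{F\le D+L'\}$. Gaussian concentration gives $p(\mathcal B^c)\le\eps'$, and then \eqref{eq:unif} gives $p(\mathcal G^c)\le2\eps'$.

Each $x\in\mathcal G$ passes line 3 of the trial for exactly one value of $i$. If that value is $1$, then $F(x)\le D$, so $p(x)\le2q_1(x)$. If it is $0$, then $F(x)\ge D-1$, so $p(x)\le q_0(x)$. Together with $\frac34p\le\widetilde p\le\frac54p$ and $\nu\phi_\star\le p/2$, this shows that the number in line 4 lies in $[0,1]$.

A trial therefore outputs a point with sub-probability density $b/6$, where $b=(\E\widetilde p-\nu\phi_\star)\,q_i/\widehat q_i$ on $\mathcal G$ and $b=0$ elsewhere. By Lemma~\ref{lem:density}(b) and the choice of $r$,
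\begin{equation}\label{eq:b}
|b-(p-\nu\phi_\star)|\le C\gamma'p\qquad\text{on }\mathcal G .
\end{equation}
Since $\eps'\le\gamma'$, the mass $\alpha=\int b$ satisfies $|\alpha-(1-\nu)|\le C\gamma'$.

\paragraph{Step 3: the law of the output.}
All trials fail with probability $\nu'=(1-\alpha/6)^J$, so the output has density
\[
\widehat p=\frac{1-\nu'}\alpha\,b+\nu'\phi_\star .
\]
By \eqref{eq:nu}, $\nu'=\nu(1+O(J\gamma'))$, and hence $(1-\nu')/\alpha=1+O(J\gamma')$. With \eqref{eq:b}, this gives $|\widehat p-p|\le CJ\gamma'p$ on $\mathcal G$. Off $\mathcal G$ we have $0\le\widehat p\le2\nu\phi_\star\le p$. These constants do not depend on $C_1$. So for large $C_1$ and every Borel set $E$,
\[
|\widehat p(E)-p(E)|\le\tfrac12\max\{\gamma,\eps\}\,p(E)+2\eps'\le\gamma\,p(E)+\eps .
\]

\paragraph{Step 4: counting evaluations.}
We have $L'=L+O(H)$, $\log W=O(H)$ and $D=O(dH)$. We also have $Q=O(S+dH)$. Indeed, if $L\le dH$ or $R\ge\sqrt L$, this follows from $Q\le D+L'$. Otherwise $r_0=O(\sqrt L)$, and $Q\le W=O(R\sqrt L)=O(S)$.

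Because $\Gamma\le L\le S^2$, we have $(\Gamma^2/S)^{1/3}\le(S\Gamma)^{1/3}$. It follows that
\[
k+r=O\big(H+(S\Gamma)^{1/3}\big),\qquad\sqrt{kQ}=O\big(\sqrt{kS}+k+dH\big)=O\big(\sqrt{HS}+(S\Gamma)^{1/3}+dH\big).
\]
So each trial uses $O\big(d^2H^4+H^{3/2}(\sqrt S+(S\Gamma)^{1/3})\big)$ probes. There are $O(dH)$ trials, each probe costs $d+1$ evaluations, and Lemma~\ref{lem:anchor} adds $O(d^2H)$ evaluations. This proves Theorem~\ref{thm:upper}.\qed

\section{Discussion and future directions}

A hard budget limits the accuracy of diffusion sampling even with exact scores and one-dimensional data. The limit comes from rare events. Their probabilities are products of many local ratios, and each score evaluation reveals only a few of them. In fixed dimension, this obstruction determines the cost of relative accuracy up to powers of $\log\log(1/\eps)$.

Several questions remain. We have not determined the exponent for total variation, which lies in $[1/2,2/3]$ for polynomial radius. By Corollary~\ref{cor:sharp}, a better lower bound would have to exploit relative errors smaller than $e^{-\sqrt S}$. The joint dependence on $d$ and $\eps$ is also open, as is the sharp dependence on $R$ when $R$ is superpolynomial in $L$. Our lower bound controls the tail of a random evaluation count, but not its mean. Finally, we do not know whether the rate in Theorem~\ref{thm:upper} survives $L^2$ score errors comparable to $\eps$.

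\appendix

\section{Proof of Lemma~\ref{lem:turan}}\label{app:turan}

A linear combination of a Gaussian and its companion is a pointwise limit of combinations of that Gaussian and a copy shifted slightly to the left. The shift preserves the hypothesis on the centers. So it suffices to treat
\[
\xi(y)=\sum_{i=1}^Nc_ie^{-(y-\theta_i)^2/(2v_i)},\qquad0<v_i<v .
\]
We regard each Gaussian as a point source for a discrete heat equation and follow paths of constant sign back to the sources. Put $\delta=2e^{-1/(8v)}\le1/8$.

\paragraph{Passing to a lattice.}
Let $h>0$ be small, with $1/(2h)$ an integer, and let $\bar s=\lfloor v/h^2\rfloor$. A \emph{site} is a pair $(y,s)$ with \emph{level} $s\in\{0,\dots,\bar s\}$ and position $y\in h(s+2\mathbb Z)$. A \emph{path} steps from $(y,s)$ to $(y\pm h,s+1)$. The difference between the positions of two paths is a multiple of $2h$ and changes by at most $2h$ per step. So two paths cannot exchange order without sharing a site.

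Let $\theta_i'$ be the largest point of $2h\mathbb Z$ not exceeding $\theta_i$. Choose even integers $0<s_i<\bar s$ with $s_ih^2\to v_i$ as $h\to0$. Call the sites $(\theta_i',s_i)$ \emph{sources}. Define $u=0$ at level $\bar s$ and, for $s<\bar s$,
\[
u(y,s)=\frac{u(y-h,s+1)+u(y+h,s+1)}2+\sum_{i=1}^N\frac{c_i\sqrt{2\pi v_i}}{2h}\,1\{(y,s)=(\theta_i',s_i)\}.
\]
If $X_s$ is simple random walk started at $0$, then
\[
u(y,0)=\sum_i\frac{c_i\sqrt{2\pi v_i}}{2h}\,\Prob(y+hX_{s_i}=\theta_i').
\]
By the de Moivre--Laplace local limit theorem, $u(-k,0)\to\xi(-k)$ for each integer $k$ as $h\to0$. Since the coefficients can be scaled and negated, it suffices to prove that, for arbitrary $c_i$,
\begin{equation}\label{eq:claim}
\max_{1\le k\le2N}|u(-k,0)|\le\tfrac12\quad\Longrightarrow\quad u(0,0)\le2\delta .
\end{equation}

\paragraph{Adding a square wave.}
The maximal form of Hoeffding's inequality gives
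\begin{equation}\label{eq:exit}
\Prob\Big(\max_{s\le\bar s}|hX_s|\ge\tfrac12\Big)\le2e^{-1/(8\bar sh^2)}\le\delta .
\end{equation}
Let $\chi(y,s)=\E\big[(-1)^{\lfloor y+hX_{\bar s-s}+1/2\rfloor}\big]$. Then $|\chi|\le1$, and \eqref{eq:exit} gives $(-1)^k\chi(-k,0)\ge1-2\delta$. Put $\psi=u+\chi$. At level $\bar s$ we have $|\psi|\le1$. At every other site that is not a source, $\psi$ equals its average over the two next sites.

Suppose that \eqref{eq:claim} fails. Then
\begin{equation}\label{eq:signs}
\psi(0,0)>1,\qquad(-1)^k\psi(-k,0)\ge\tfrac12-2\delta>\delta\quad(1\le k\le2N).
\end{equation}

\paragraph{Paths of constant sign.}
Call an index $k\in\{0,\dots,2N\}$ \emph{fed} if there is a path from $(-k,0)$ to a source with $(-1)^k\psi>0$ at all of its sites. Say that the random walk started at $(-k,0)$ \emph{survives} if $(-1)^k\psi>0$ at all of its sites up to level $\bar s$.

Suppose $k$ is not fed. Stop the walk when $(-1)^k\psi\le0$ or when it reaches level $\bar s$. It visits no source strictly before it stops, so $(-1)^k\psi$ along the stopped walk is a martingale. Hence
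\begin{equation}\label{eq:survive}
(-1)^k\psi(-k,0)\le\Prob(\text{the walk from $(-k,0)$ survives})\qquad\text{if $k$ is not fed.}
\end{equation}
By \eqref{eq:signs}, the index $0$ is fed. Let $\kappa\ge1$ be the first index that is not fed, and put $\kappa=2N+1$ if all are fed.

\paragraph{Counting the sources that are reached.}
Choose feeding paths $P_0,\dots,P_{\kappa-1}$ in order. When a new path first meets an earlier one, the two have the same sign, and we let the new path follow the earlier one to its end. Then any two paths that share a site have the same endpoint. Let $z_k$ be the endpoint of $P_k$, and let $r\le N$ be the number of distinct endpoints.

Consecutive endpoints differ, because $\psi$ has opposite signs at them. Next, suppose $k_1<k_2<k_3$ and $z_{k_1}=z_{k_3}\ne z_{k_2}$. Then $z_{k_2}$ has smaller level than $z_{k_1}$. Otherwise $P_{k_2}$, which starts between the other two paths, would meet one of them no later than their common endpoint. It follows that $z_0,\dots,z_{\kappa-1}$ has no subsequence of the form $z,z',z,z'$ with $z\ne z'$.

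A sequence on $r$ symbols with these two properties has length at most $2r-1$ \citep{davenport1965}. To see this, note that the symbol whose first occurrence is latest occurs only once. Delete it, delete one of its neighbors if the two are equal, and use induction on $r$. Therefore
\[
\kappa\le2r-1\le2N-1 .
\]
In particular, $\kappa$ is an index that is not fed.

\paragraph{Reaching a contradiction.}
Among the $r$ distinct endpoints, one is a source with index $i\ge r$. Its position is at most $-2r\le-\kappa-1$. So some path $P_k$ runs from position $-k\ge-\kappa+1$ to a position at most $-\kappa-1$.

A walk from $(-\kappa,0)$ that stays within distance $1/2$ of $-\kappa$ up to level $\bar s$ must share a site with $P_k$. If this walk also survived, it would have the same sign as $P_k$. Following the walk to the shared site and then following $P_k$ would feed $\kappa$, which is impossible. So every surviving walk moves by at least $1/2$. By \eqref{eq:exit} and \eqref{eq:survive}, $(-1)^\kappa\psi(-\kappa,0)\le\delta$. This contradicts \eqref{eq:signs} and proves \eqref{eq:claim}.\qed

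\section{Proofs of technical lemmas}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:indep}}

We use Proposition 7 in the full version of \citet{kalai2010}: a nontrivial linear combination of $l$ Gaussians with distinct variances has at most $2(l-1)$ real zeros.

Suppose a nontrivial combination $f$ of the $2n$ functions vanishes at $0,\dots,m$. Comparing decay rates at $+\infty$ shows that $f\not\equiv0$. Since $f$ is analytic, it vanishes on no interval. After changing its sign if necessary, $f$ is positive somewhere in at least $m/2$ of the intervals $(k,k+1)$, $0\le k<m$.

For small $\zeta>0$, the function $f(y)-\zeta e^{-y^2}$ is negative at $0,\dots,m$ and positive at a point in each of those intervals. These finitely many strict inequalities persist if we replace companions by difference quotients and perturb the variances to make them distinct. The result is a combination of at most $2n+1$ Gaussians with at least $m>4n$ zeros, a contradiction.\qed

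\subsection{Proof of Lemma~\ref{lem:anchor}}

Start at $x=0$ and $t=2^{\lceil2\log_2R\rceil}$, where $F_t(x)\le1/2$. While $t>1$, perform the following round.

For each coordinate $i$, let $Z_i=(y_i-x_i)/\sqrt t$ and $\Lambda_i(a)=\log\E_{t,x}e^{aZ_i}$. This function is convex and vanishes at $0$, and
\[
F_t(x+a\sqrt t\,e_i)=F_t(x)-\Lambda_i(a)+a^2/2,\qquad\Lambda_i'(a)=a+\sqrt t\,\langle s_t(x+a\sqrt t\,e_i),e_i\rangle .
\]
Compute all $\Lambda_i'(0)$ and $\Lambda_i'(\pm1)$ with $2d+1$ evaluations. Then apply the first case that holds.
\begin{itemize}
\item If $|\Lambda_i'(0)|\ge1$ for some $i$, move $x$ by $a\sqrt t\,e_i$ with $a=\mathrm{sign}\,\Lambda_i'(0)$. Since $\Lambda_i(a)\ge1$, the depth falls by at least $1/2$.
\item If $\Lambda_i'(1)\ge4$ for some $i$, move with $a=4$. Since $\Lambda_i(4)\ge\Lambda_i(1)+12\ge11$, the depth falls by at least $3$. If $\Lambda_i'(-1)\le-4$, move with $a=-4$, with the same effect.
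\item Otherwise $\Lambda_i(\pm1)\le4$ for all $i$, so $\E_{t,x}Z_i^2\le2\E_{t,x}\cosh Z_i\le2e^4$. Halve $t$. By Jensen's inequality,
$F_{t/2}(x)=F_t(x)-\log\E_{t,x}e^{-\sum_iZ_i^2/2}\le F_t(x)+e^4d$.
\end{itemize}
The depth is nonnegative, and its initial value plus all its increases is at most $A$. So after $O(A)$ rounds we reach $t=1$ at a point $x_\star$ with $F(x_\star)\le A$.

Put $s=s_1(x_\star)$. By Jensen's inequality,
\[
\frac{p(x_\star+z)}{p(x_\star)}=\E_{1,x_\star}e^{\langle z,y-x_\star\rangle-\|z\|^2/2}\ge e^{\langle z,s\rangle-\|z\|^2/2}\ge e^{-\|z-s\|^2/2}.
\]
Thus $\phi_\star=\varphi(\cdot\,;x_\star+s,I_d)$ has the required property.\qed

\subsection{Proof of Lemma~\ref{lem:proposal}}

Let $h=c/(D^2\log(200R^2D))$ for a small constant $c$. Let $T'$ be the least integer with $t_0:=(1-h)^{-T'}\ge100R^2D$, and put $t_i=(1-h)^it_0$. Then $T'h\le\log(200R^2D)$, which gives the stated cost and $T'h^2D^2\le c$. Draw $x_0\sim\mathcal N(0,t_0I_d)$ and iterate
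\[
x_{i+1}=\Psi_i(x_i):=x_i+\tfrac12ht_i\,s_{t_i}(x_i),\qquad Y=x_{T'} .
\]

\paragraph{The proposal density.}
Consider one step, from $(t,x)$ to $(t',x')$. Let $z=(x-y)/\sqrt t$, with mean $\bar z$ and covariance $\Sigma$ under $\E_{t,x}$. By \eqref{eq:tweedie},
\[
\nabla\Psi_i(x)=(1-h/2)I_d+(h/2)\Sigma\succeq I_d/2 .
\]
So $\Psi_i$ is the gradient of a smooth strongly convex function, and hence a diffeomorphism of $\R^d$. Therefore
\[
q_1(Y)=\varphi(x_0;0,t_0I_d)\Big/\prod_i\det\nabla\Psi_i(x_i).
\]
One probe per step computes this number to any relative accuracy. The computed value is a function of $x_0$, and hence of $Y$.

\paragraph{One step.}
Since $x'-y=\sqrt t\,(z-h\bar z/2)$, completing the square gives
\[
F_t(x)-F_{t'}(x')=\log\E_{t,x}e^{\Delta},\qquad\Delta=\frac h8\|\bar z\|^2-\frac h{2(1-h)}\Big\|z-\frac{\bar z}2\Big\|^2 .
\]
The definition of the posterior gives $\E_{t,x}e^{\|z\|^2/2}=e^{F_t(x)}$. By Jensen's and Markov's inequalities, $\|\bar z\|^2\le2F_t(x)$ and $\E_{t,x}\|z\|^4\le C(1+F_t(x))^2$.

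Suppose $F_{t'}(x')\le D+1$. From $\Delta\le hF_t(x)/4$ we get $F_t(x)\le4D$. Consequently $\Delta\le1$ and $\E_{t,x}\Delta^2\le Ch^2D^2$. Also $\E_{t,x}\Delta\le-\frac h2\tr\Sigma$. Since $e^\Delta\le1+\Delta+\Delta^2$ for $\Delta\le1$,
\begin{equation}\label{eq:depthstep}
F_t(x)-F_{t'}(x')\le-\tfrac h2\tr\Sigma+Ch^2D^2 .
\end{equation}
Moreover, $\log\det\nabla\Psi_i(x)\le\frac h2(\tr\Sigma-d)$ and $-\frac d2\log(1-h)\le\frac{dh}2+dh^2$. Adding the three bounds gives
\begin{equation}\label{eq:ratiostep}
\log\frac{p_{t'}(x')\det\nabla\Psi_i(x)}{p_t(x)}\le Ch^2D^2 .
\end{equation}

\paragraph{All steps.}
Choose $c$ so that $CT'h^2D^2\le1/4$, and suppose $F(Y)\le D$. Backward induction with \eqref{eq:depthstep} gives $F_{t_i}(x_i)\le D+1$ for every $i$. So \eqref{eq:ratiostep} holds at every step. The bound on $F_{t_0}(x_0)$ also forces $\|x_0\|\le R+2\sqrt{t_0D}$, and hence
\[
p_{t_0}(x_0)/\varphi(x_0;0,t_0I_d)\le e^{R\|x_0\|/t_0}\le e^{1/4}.
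\]
Summing \eqref{eq:ratiostep} gives $p(Y)/q_1(Y)\le e^{1/2}\le2$.\qed

\subsection{Proof of Lemma~\ref{lem:density}}

Fix $x$ with $\|x\|\le r_0$. Consider the entire function $Z(\beta)=\int e^{-\beta\|x-y\|^2/2}\mu(\mathrm dy)$. On the real line, $M=-Z'/Z$ extends the function in \eqref{eq:M}. It is nonnegative and nonincreasing. Its total oscillation is at most $W$, because $\|x-y\|^2/2$ ranges over an interval of length at most $W$. Since $\beta M(\beta)\le F(x)$ for $0<\beta\le1$,
\begin{equation}\label{eq:drop}
M(\beta)-M(1)\le\min\{F(x),W\}/\beta\qquad(0<\beta\le1).
\end{equation}
One probe gives a deterministic value $\widehat M(\beta)$ within $\eta:=\min\{4^{-20k},e^{-k(r+1)}\}$ of $M(\beta)$.

\paragraph{The partition.}
For a dyadic interval $I=[\beta_0-\ell,\beta_0+\ell]\subseteq[0,1]$, let $I^*=[\beta_0-4\ell,\beta_0+4\ell]$. Call $I$ \emph{flat} if $\ell W\le1$, or if
\[
I^*\subset(0,1]\qquad\text{and}\qquad\ell\big(\widehat M(\beta_0-4\ell)-\widehat M(\beta_0+4\ell)\big)\le k/2 .
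\]
Starting from $[0,1]$, bisect every interval that is not flat. There are $O(\log W)$ generations.

Suppose $\min\{F(x),W\}\le Q$. Fix a generation, with half-length $\ell$, and put $b=\ell\sqrt{Q/k}$. At most $b/(2\ell)+5$ of its intervals have $I^*\not\subseteq[b,1]$. For every other interval that is not flat, $M$ drops by at least $k/(4\ell)$ across $I^*$. The interiors of the sets $I^*$ cover each point at most four times. So by \eqref{eq:drop} there are at most $16\ell Q/(bk)$ such intervals.

In total, at most $C(1+\sqrt{Q/k})\log W$ intervals are examined. The procedure aborts if it would exceed this number, which proves (a). If it does not abort, it ends with a partition into $P$ flat intervals. Each has length greater than $1/W$, so $P\le W\le e^k$.

\paragraph{Interpolation on a flat interval.}
For a flat interval $I$, define
\[
f(z)=e^{\ell z\widehat M(\beta_0)}\frac{Z(\beta_0+\ell z)}{Z(\beta_0)},\qquad a(z)=\frac{f'(z)}{f(z)}=\ell\big(\widehat M(\beta_0)-M(\beta_0+\ell z)\big).
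\]
Flatness gives $|a|\le k$ on $[-4,4]$. Thus $e^{-k}\le f\le e^k$ on $[-1,1]$, and $|f(z)|\le f(\mathrm{Re}\,z)\le e^{4k}$ for complex $|z|\le4$.

Let $K=20k$. Let $\mathcal P$ be the set of real polynomials $\sum_{j\le K}b_jz^j$ with $b_0=1$ and $|b_j|\le e^{4k}4^{-j}$. Probe at the $K$ Chebyshev nodes $z_i\in(-1,1)$ to get values $\widehat a(z_i)$ within $\eta$ of $a(z_i)$. By linear programming, with a fixed rule for ties, choose $\phi\in\mathcal P$ to minimize
\[
\max_i|\phi'(z_i)-\widehat a(z_i)\phi(z_i)| .
\]
By Cauchy's estimates, the degree-$K$ Taylor polynomial of $f$ lies in $\mathcal P$. On $[-1,1]$, it and its derivative are within $CKe^{4k}4^{-K}$ of $f$ and $f'$. So the minimum is at most $Ck^2e^{4k}4^{-K}$.

Consider the entire function $\Omega=\phi'f-\phi f'$, which equals $f(\phi'-a\phi)$ on the real line. At the nodes, $|\Omega|\le Ck^2e^{5k}4^{-K}$. On $|z|\le3$, the coefficient bounds show that each of $\phi,\phi',f,f'$ has modulus at most $4e^{4k}$, so $|\Omega|\le32e^{8k}$. The Taylor polynomial of $\Omega$ of degree $K-1$ is therefore within $48e^{8k}3^{-K}$ of $\Omega$ on $[-1,1]$. The Lebesgue constant of the Chebyshev nodes is at most $K$. Hence, for large $C_0$,
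\[
\sup_{[-1,1]}|\Omega|\le CK\big(k^2e^{5k}4^{-K}+e^{8k}3^{-K}\big)\le e^{-10k}.
\]
Now $(\phi/f)'=\Omega/f^2$ and $\phi(0)=f(0)=1$. On $[-1,1]$ we obtain $|\phi/f-1|\le e^{-8k}$, and then $|\phi'/\phi-a|\le2e^{-8k}$. Define $\widetilde M$ on $I$ by
\[
\widetilde M(\beta_0+\ell z)=\widehat M(\beta_0)-\frac{\phi'(z)}{\ell\,\phi(z)} .
\]
It satisfies
\begin{equation}\label{eq:Mtilde}
|I|\sup_I|\widetilde M-M|\le4e^{-8k}.
\end{equation}
Set $\widetilde F(x)=\int_0^1\widetilde M$. Then $|\widetilde F(x)-F(x)|\le4e^{-7k}$. So far we have used $O(k)$ probes for each interval examined, which is $O((k+\sqrt{kQ})\log W)$ in all.

\paragraph{Removing the bias.}
Pick one of the $P$ intervals $I$ uniformly, pick $\beta$ uniformly in its interior, and set $X=P|I|\big(\widetilde M(\beta)-\widehat M(\beta)\big)$. This costs one probe. By \eqref{eq:Mtilde} and \eqref{eq:M},
\[
|X|\le4e^{-7k}+e^k\eta\le e^{-k},\qquad|\E X-(\widetilde F(x)-F(x))|\le\eta .
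\]
With independent copies $X_1,\dots,X_r$, return
\[
\widetilde p(x)=(2\pi)^{-d/2}e^{-\widetilde F(x)}\sum_{i=0}^r\frac{X_1\cdots X_i}{i!}.
\]
On every outcome, $\widetilde p(x)/p(x)=1+O(e^{-k})$. By independence,
\[
\frac{\E\widetilde p(x)}{p(x)}=e^{F(x)-\widetilde F(x)}\sum_{i=0}^r\frac{(\E X)^i}{i!}=1+O\big(\eta+e^{-k(r+1)}\big).
\]
This proves (b).\qed

\end{document}
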